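\documentclass[onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\LB}{\mathcal L}
\newcommand{\gex}{g^{\mathrm{ex}}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Sharp Sample Size Threshold for Regression-Based Natural Gradient in Variational Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Natural gradient Variational Bayes (VB) with $N$ parameters can be run by solving a regression on $M\ll N$ Monte Carlo draws per iteration. Lopatnikova and Tran proved convergence, without a rate, assuming that the step-weighted estimation errors are summable. We remove this assumption by damping the regression and rescaling its responses, and we find the sample size at which the method performs as if the Fisher matrix were known. Let $d$ be the effective dimension of the Fisher matrix, and $r$ the ratio of its largest damped eigenvalue to the damping. For scores of bounded kurtosis, a fixed $M$ of order $d+\log r$ gives explicit rates with no error floor and no direct dependence on $N$. Below this order, every rule based on the current draws loses a power of $r$ in the worst case. We also show that the quantum Gauss--Southwell rule, whose convergence was left open, can diverge, and that a reweighted version converges.
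\end{abstract}

\maketitle

\section{Introduction}

This paper determines how many Monte Carlo draws per iteration natural gradient VB needs when the Fisher matrix is unknown. Natural gradient \cite{amari} can be estimated by regressing the log ratio of target to variational density on the score \cite{salimans,LT}. With $M\ll N$ draws, the regression is much cheaper than inverting an $N\times N$ matrix. The same device is known elsewhere as subsampled natural gradient \cite{ren} and as MinSR \cite{chen}.

The main theorem of Lopatnikova and Tran \cite{LT} shows that the method approaches stationarity if the estimation errors decay, which in general requires $M$ to grow. It gives no rate. Later analyses with independent draws and fixed $M$ leave an error floor \cite{lefay,wang}, and the underlying bias is real \cite{worth}. The closest result is due to Goldshlager, Hu, and Lin \cite{sketch}. They prove convergence for one batch of any size, and a rate for quadratic model problems. Their batch must come from squared volume sampling, which they offer as a theoretical proxy and not for implementation.

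We use one batch of independent draws and a leverage-corrected regression (Section~\ref{sec:estimator}). Once $M$ exceeds a multiple of $d+\log r$, the resulting step agrees with the step that uses the exact damped Fisher matrix, up to a relative mean square error of order $(1+d)/M$ (Section~\ref{sec:efficiency}). Our main theorem turns this into non-asymptotic rates for general variational families and any momentum weight (Section~\ref{sec:convergence}). Both terms of the threshold are necessary (Section~\ref{sec:sharp}). Section~\ref{sec:quantum} treats quantum readout, and Section~\ref{sec:example} works out an example.

\section{A Leverage-Corrected Regression Approach to Natural Gradient for Variational Bayes}

We recall the algorithm of Ref.~\cite{LT}, define the estimator, and then state its guarantees. All proofs are in the Appendix.

\subsection{Natural Gradient VB with Momentum}

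Let $\pi(\theta)$ be the product of prior and likelihood, and let $q_\lambda$, $\lambda\in\R^N$, be the variational family. Write
\[
h_\lambda=\log\pi-\log q_\lambda,\qquad
T(\theta)=\nabla_\lambda\log q_\lambda(\theta),\qquad
\LB(\lambda)=\E_{q_\lambda}h_\lambda(\theta).
\]
We assume the usual identities $\E_{q_\lambda}T(\theta)=0$ and $\nabla\LB=\E_{q_\lambda}[T(\theta)h_\lambda(\theta)]$. The Fisher matrix $I_F=\E_{q_\lambda}[T(\theta)T(\theta)^\top]$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_N\ge0$. The log evidence bounds $\LB$ from above, so $f=\sup\LB-\LB$ is finite and nonnegative.

Given directions $G_t$, a momentum weight $\omega\in[0,1)$, and deterministic learning rates $\alpha_0\ge\alpha_1\ge\dots>0$, the algorithm is
\begin{equation}\label{eq:alg}
Y_{t+1}=\omega Y_t+(1-\omega)G_t,\qquad \lambda_{t+1}=\lambda_t+\alpha_tY_{t+1}.
\end{equation}
Theorem 1 of Ref.~\cite{LT} takes $G_t=I_F^{-1}\nabla\LB(\lambda_t)+\epsilon_t$, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. It assumes (A1) a bounded gradient, (A2) a Fisher spectrum bounded above and away from zero, and (A3) $\sup_t\E\|\epsilon_t\|<\infty$ and $\sum\alpha_t\E\|\epsilon_t\|<\infty$. It concludes that $\min_{t\le n}\E\|\nabla\LB(\lambda_t)\|\to0$, and under strong concavity that $\min_{t\le n}\E\|\lambda_t-\lambda^*\|\to0$. In that theorem, $\epsilon_t$ contains all the Monte Carlo noise.

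\subsection{Correcting the Regression for Leverage}\label{sec:estimator}

Fix $M\ge2$ and a damping constant $\mu>0$. Draw $\theta_1,\dots,\theta_M$ independently from $q_\lambda$. Put $x_i=T(\theta_i)$ and $h_i=h_\lambda(\theta_i)$, and let $\bar h_{-i}$ be the mean of the $h_j$ with $j\ne i$. Let $T$ be the design matrix with rows $x_i^\top$. Our estimator is
\begin{equation}\label{eq:g}
g=T^\top(TT^\top+M\mu I)^{-1}\tilde h,\qquad
\tilde h_i=\frac{h_i-\bar h_{-i}}{1-\ell_i},\qquad
\ell_i=\big[TT^\top(TT^\top+M\mu I)^{-1}\big]_{ii}.
\end{equation}
This is a ridge regression in which each centered response is divided by one minus its leverage. Since $\ell_i=x_i^\top(T^\top T+M\mu I)^{-1}x_i$, the Sherman--Morrison formula gives
\[
\frac{(T^\top T+M\mu I)^{-1}x_i}{1-\ell_i}=(T^\top T-x_ix_i^\top+M\mu I)^{-1}x_i .
\]
Hence
\begin{equation}\label{eq:loo}
g=\frac1M\sum_{i=1}^MR_ix_i(h_i-\bar h_{-i}),\qquad
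R_i=\Big(\mu I+\frac1M\sum_{j\ne i}x_jx_j^\top\Big)^{-1}.
\end{equation}
Neither $R_i$ nor $\bar h_{-i}$ depends on $\theta_i$, and $\E x_i=0$. Therefore
\begin{equation}\label{eq:mean}
\E g=W\nabla\LB,\qquad W=\E R_1 .
\end{equation}

These devices have precedents. The leverage correction is the algebra of jackknife instrumental variables \cite{jive}, and leave-one-out baselines are standard in VB \cite{vargrad}. Separating the preconditioner from the gradient is the principle of two-batch and cross-fitted methods \cite{ren,nayak}. Our main concern is the size of $M$ needed for $g$ to keep the benefit of natural gradient.

\subsection{Efficiency of the Corrected Regression}\label{sec:efficiency}

For $M\le N$, computing \eqref{eq:g} takes $O(NM^2)$ operations and $O(NM)$ memory, as does the classical solver in Ref.~\cite{LT}. To measure its accuracy, write $\|y\|_A^2=y^\top Ay$ and set
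\[
A=I_F+\mu I,\qquad \Gamma=\|\nabla\LB\|_{A^{-1}}^2,\qquad
s=\big(\E_{q_\lambda}(h_\lambda-\LB)^4\big)^{1/4}.
\]
All three depend on $\lambda$. Our benchmark is the unbiased estimator of the damped natural gradient $A^{-1}\nabla\LB$ that is given $I_F$ and $\LB$ exactly:
\[
\gex=A^{-1}\frac1M\sum_{i=1}^Mx_i(h_i-\LB).
\]
We assume that constants $\kappa\ge1$, $d$, and $r$ satisfy the following for every $\lambda$.
\begin{itemize}
\item[(B1)] $\E_{q_\lambda}(y^\top T(\theta))^4\le\kappa\,(y^\top I_Fy)^2$ for all $y\in\R^N$, \ $\tr(I_FA^{-1})\le d$, \ and $1+\sigma_1/\mu\le r$.
\end{itemize}
Thus $\kappa$ bounds the kurtosis of the score and $d$ bounds the effective dimension. The scores may be unbounded and $I_F$ may be singular. The sample size condition is
\begin{equation}\label{eq:M}
M\ge10^4\,\kappa\,(1+d+\log r).
\end{equation}
The numerical constants in this paper have not been optimized.

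\begin{proposition}\label{prop:step}
Assume (B1) and \eqref{eq:M}. Put $\delta=\kappa(1+d)/M\le10^{-4}$ and $v=\sqrt\kappa\,d\,s^2/M$. Then
\begin{align}
A^{-1}\preceq W&\preceq(1+10\sqrt\delta)\,A^{-1},\label{eq:W}\\
\E\|g-\gex\|_A^2&\le100\,\delta\,(\Gamma+v),\label{eq:couple}\\
\E\|\gex\|_A^2\le\Gamma+v,\qquad \E\|g\|_A^2&\le(1+10\sqrt\delta)^2(\Gamma+v).\label{eq:second}
\end{align}
\end{proposition}

These expectations are over all batches, including those whose empirical Fisher matrix is poor. The same $M$ therefore serves for any number of iterations.

\subsection{Convergence of VB with a Fixed Sample Size}\label{sec:convergence}

We use two further conditions.
\begin{itemize}
\item[(B2)] There are $L>0$ and a matrix $H\succeq0$ such that, for all $\lambda,\lambda',y$,
\[
H\preceq LA(\lambda),\qquad
|y^\top(\nabla\LB(\lambda)-\nabla\LB(\lambda'))|\le\|y\|_H\|\lambda-\lambda'\|_H .
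\]
\item[(B3)] $s(\lambda)^2\le s_0^2+s_1^2f(\lambda)$ for constants $s_0,s_1$.
\end{itemize}
Condition (B2) holds whenever $\nabla\LB$ is Lipschitz, with $H$ a multiple of $I$. The Taylor expansion in the proof of Ref.~\cite{LT} also relies on such smoothness. Allowing a general $H$ lets $L$ measure curvature in the damped Fisher metric. Condition (B3) permits unbounded noise. Define
\[
\Delta=f(\lambda_0),\qquad v_0=\frac{\sqrt\kappa\,d\,s_0^2}{M},\qquad
v_1=\frac{2\sqrt\kappa\,d\,s_1^2}{(1-\omega)M},\qquad \bar v=v_0+v_1\Delta .
\]

\begin{theorem}\label{thm:main}
Assume (B1)--(B3). Let $g_t$ be the estimator \eqref{eq:g} computed from $M$ fresh draws at $\lambda_t$, and let $\lambda_t$ follow \eqref{eq:alg}.
\begin{itemize}
\item[(a)] Let $M\ge2$ be arbitrary, $\sum\alpha_t=\infty$, and $\sum\alpha_t^2<\infty$. Let $G_t=g_t+\epsilon_t$, where the additional errors, if any, satisfy $\sum\alpha_t\E\|\epsilon_t\|<\infty$. Then, almost surely, $\LB(\lambda_t)$ converges and $\nabla\LB(\lambda_t)\to0$.
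\end{itemize}
In (b) and (c), assume \eqref{eq:M}, $G_t=g_t$, $Y_0=0$, and $\Delta>0$.
\begin{itemize}
\item[(b)] With the constant learning rate $\alpha=\min\{(1-\omega)^2/(8L),\sqrt{\Delta/(4L\bar vn)}\}$,
\begin{equation}\label{eq:rate1}
\frac1n\sum_{t=0}^{n-1}\E\,\Gamma(\lambda_t)\le\frac{32L\Delta}{(1-\omega)^2n}+8\sqrt{\frac{L\Delta\bar v}{n}} .
\end{equation}
\item[(c)] Suppose that $\Gamma\ge2\nu f$ everywhere, with $0<\nu\le L$. Take $\alpha_t=16/(\nu(t+t_0))$, where $t_0=128\max\{L/(\nu(1-\omega)^2),\,Lv_1/\nu^2\}$. Then
\begin{equation}\label{eq:rate2}
\E f(\lambda_n)\le\frac4{1-\omega}\left[\frac{t_0^2\Delta}{(n+t_0)^2}+\frac{512Lv_0}{\nu^2(n+t_0)}\right].
\end{equation}
\end{itemize}
\end{theorem}

The Monte Carlo noise is no longer required to decay. Condition (A1) and the lower bound in (A2) are also gone. The term $\epsilon_t$ is kept only to allow for inexact linear solvers. If $\LB$ is $c$-strongly concave, then (c) applies with $\nu=c/(r\mu)$, and $\|\lambda-\lambda^*\|^2\le2f/c$. The last iterate then has mean square error $O(1/n)$.

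Part (a) follows from \eqref{eq:mean} by standard stochastic approximation. Its proof also applies with $g_t=I_F^{-1}\nabla\LB(\lambda_t)$, assuming only (A2) and a Lipschitz gradient in place of (B1)--(B3). Adding (A1) and using dominated convergence recovers the conclusions of Ref.~\cite{LT}, with limits in place of running minima. If the hypotheses hold only on compact subsets of an open set, (a) holds on the event that the iterates stay in such a subset.

The main content lies in (b) and (c), which rest on Proposition~\ref{prop:step}. They are the bounds that the same argument gives for $\gex$. Neither $N$ nor the condition number of $I_F$ appears in \eqref{eq:rate1}. The problem constants $L,\Delta,s_0,s_1,\nu$ can depend on the model, as they do for $\gex$.

When the family contains the posterior, the noise vanishes at the optimum and a unit step converges linearly. Condition \eqref{eq:taylor} below is the first-order Taylor expansion of $\log q_{\lambda^*}-\log q_\lambda$.

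\begin{theorem}\label{thm:local}
Let $q_{\lambda^*}$ be the posterior, with $I_F(\lambda^*)\succ0$. Assume (B1) near $\lambda^*$, and \eqref{eq:M}. Suppose that $I_F$ is continuous at $\lambda^*$, that the law of the score is weakly continuous there, and that
\begin{equation}\label{eq:taylor}
\big\|h_\lambda-\LB(\lambda)+T(\cdot)^\top(\lambda-\lambda^*)\big\|_{L^4(q_\lambda)}=o(\|\lambda-\lambda^*\|).
\end{equation}
Run \eqref{eq:alg} with $G_t=g_t$, $\omega=0$, and $\alpha_t=1$. For each $\eta\in(0,1)$ and all $\lambda_0$ close enough to $\lambda^*$, with probability at least $1-\eta$,
\[
\|\lambda_t-\lambda^*\|_A^2\le\frac{1.1}{\eta}\Big(1-\frac34\,\frac{\sigma_N}{\sigma_N+\mu}\Big)^t\|\lambda_0-\lambda^*\|_A^2\qquad\text{for all }t,
\]
where $A$ and $\sigma_N$ are evaluated at $\lambda^*$.
\end{theorem}

\subsection{Sharpness of the Sample Size Condition}\label{sec:sharp}

Fix $\mu$ and $M$, and consider a family of VB problems at the point $\lambda=0$. An \emph{ascent rule} is a measurable function $G$ of the regression data $(x_i,h_i)_{i\le M}$ such that $\nabla\LB^\top\E G\ge\Gamma$ on every problem in the family. The rule may be nonlinear and tailored to the family. Both $g$ and $\gex$ satisfy this inequality for every $M\ge2$. The \emph{loss} of a rule on a problem is $\E\|G\|_A^2/\E\|\gex\|_A^2$. In the next theorem, $d$ and $r$ are the exact values of the quantities in (B1).

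\begin{theorem}\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(a)] For every $F\succ0$, there is a family of Gaussian problems, all with $I_F=F$, that contains a problem on which every ascent rule has loss at least $1$. Under \eqref{eq:M}, the loss of $g$ on this problem is at most $(1+18\sqrt\delta)^2$.
\item[(b)] For every $r\ge2$ and $N\ge2M+2$, there is a family of Gaussian problems with $\kappa=3$ and $N/2\le d\le N$ such that every ascent rule has loss at least $r/8$ on some member.
\item[(c)] For every $r\ge2$, there is a pair of problems with $N=1$, $\kappa\le2$, and $1+\sigma_1/\mu\le r$ such that every ascent rule has loss at least $2^{-M-2}r$ on one of them.
\end{itemize}
\end{theorem}

By (a), even a rule that knows $I_F$ cannot uniformly improve on $g$ by more than a factor $1+O(\sqrt\delta)$. By (b) and (c), the worst-case loss is at least $\sqrt r/8$ when $M\le d/2-1$ or $M\le\frac12\log_2r$. For bounded kurtosis, the order $d+\log r$ in \eqref{eq:M} is therefore optimal. This statement concerns rules based on the current batch. It is not a lower bound for algorithms that store past draws.

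\section{Convergence under Quantum Readout}\label{sec:quantum}

The hybrid algorithm of Ref.~\cite{LT} reads a direction $g$ from a state with amplitudes $g_i/\|g\|$. We study the effect of this step on convergence, assuming exact state preparation and exact values of any amplitudes and norms used. We make no claim about quantum running time. Every readout is defined to be zero when $g=0$.

\subsection{Divergence of the Gauss--Southwell Rule}

The quantum Gauss--Southwell rule measures an index $i$ with probability $g_i^2/\|g\|^2$ and returns $(g_i/\|g\|)e_i$, where $e_i$ is a coordinate vector. Its convergence is posed as an open problem in Ref.~\cite{LT}. It can fail even when there is no regression error.

\begin{theorem}\label{thm:gs}
There is a Gaussian VB problem with $N=2$, constant $I_F\succ0$, and $I_F\preceq-\nabla^2\LB\preceq2I_F$, with the following property. Run \eqref{eq:alg} with $Y_0=0$ and $\sum\alpha_t=\infty$, taking $G_t$ to be the Gauss--Southwell readout of the exact natural gradient. Then, for every $\lambda_0\ne\lambda^*$,
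\[
\Prob(\|\lambda_t\|\to\infty)\ge1-\frac{C_\omega\sum_t\alpha_t^2}{\|\lambda_0-\lambda^*\|^2},
\]
where $C_\omega$ depends only on $\omega$.
\end{theorem}

In particular, scaling down a square-summable sequence of learning rates drives the probability of divergence to one.

\subsection{Readout Schemes that Converge}

\begin{corollary}\label{cor:readout}
Theorem~\ref{thm:main}(a) remains true if $g_t$ is replaced by a readout $\widehat g_t$ that, given $g_t$ and the past, has mean $g_t$ and second moment at most $N\|g_t\|^2$.
\end{corollary}

One such readout measures $i$ as above and returns $(\|g\|^2/g_i)e_i$. This is inverse probability weighting, and it still returns a single coordinate. Another is the full readout of Ref.~\cite{LT}, multiplied by $\|g\|$. Each of its measurements gives a vector $\pm\sqrt N e_i$ with mean $g/\|g\|$, so one measurement per iteration suffices for convergence.

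\section{An Analytical Example: Gaussian VB with a Decaying Fisher Spectrum}\label{sec:example}

Every smoothly parametrized nondegenerate Gaussian family has $\kappa\le15$, including families whose mean and covariance are outputs of a neural network. Indeed, after a rotation, $y^\top T(\theta)$ is a sum of independent terms $a(\xi^2-1)+b\xi$ with $\xi$ standard normal. The fourth cumulant $48a^2(a^2+b^2)$ of such a term is at most $12$ times its squared variance $(2a^2+b^2)^2$.

At a given $\lambda$ and for any integer $k\ge1$, the choice
\[
\mu=\max\Big\{\frac1k\sum_{j>k}\sigma_j,\ e^{-k}\sigma_1\Big\}
\]
gives $\tr(I_FA^{-1})\le2k$ and $\log(1+\sigma_1/\mu)\le k+1$. So $O(k)$ draws satisfy \eqref{eq:M}.

Suppose now that the regularity conditions of Theorem~\ref{thm:local} hold, and that $\sigma_j\asymp j^{-p}$ at $\lambda^*$ for some $p>1$. For large $M\le N$ we can take $\mu\asymp M^{-p}$. Each digit of accuracy then costs $O((N/M)^p)$ iterations. Euclidean gradient ascent with a constant step and no momentum needs order $N^p$ iterations in the worst case, even with exact gradients.

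\section{Conclusion}

A damped, leverage-corrected regression gives convergent VB at any fixed sample size. It attains the guarantees of the exact damped Fisher matrix once the sample size has order $d+\log r$, and no smaller order suffices in general. These results concern the estimator \eqref{eq:g}, not the uncorrected pseudo-inverse.

The results add to the theory of subsampled natural gradient. Le Fay, Chopin, and Barthelm\'e \cite{lefay} treat exponential families with an invertible empirical Fisher matrix, and Wang and Liu \cite{wang} treat a momentum variant used in variational Monte Carlo. Both bounds keep a residual of order $1/M$, which Theorem~\ref{thm:main} does not have. Goldshlager, Hu, and Lin \cite{sketch} identified the superlinear benefit of $M$ under spectral decay. Their rate is for linear models under squared volume sampling, and it involves a second-moment quantity whose general analysis they leave open. Theorem~\ref{thm:local} gives an explicit rate of this kind for nonlinear variational families and independent draws.

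Other rates for natural gradient VB exploit the structure of exponential families \cite{wu,sun,guilmeau}, or are asymptotic and use a running estimate of the inverse Fisher matrix \cite{godichon,draca}. For a supplied gradient and statistics in $[0,1]^N$, Ref.~\cite{cost} estimates the damped direction from order $(1+N/\mu)\log N$ draws. Independently sampled damped preconditioners have been analyzed under worst-case leverage conditions \cite{sketchy}. Condition \eqref{eq:M} uses only fourth moments and does not involve $N$.

\section*{Appendix}

Lemma~\ref{lem:tail} is an effective-dimension form of the lower-tail bounds of Refs.~\cite{oliveira,km}, and Lemma~\ref{lem:two} is an argument of Efron--Stein type. Mourtada and Rosasco \cite{mourtada} use exchangeability and operator convexity in a related way for ridge regression. The auxiliary sequence in the proof of Theorem~\ref{thm:main} is a standard tool for momentum methods; see, e.g., Ref.~\cite{liu}.

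\begin{proof}[Proof of Proposition~\ref{prop:step}]
Put $z_i=A^{-1/2}x_i$, $u_i=h_i-\LB$, and $\Sigma=\E z_1z_1^\top$. Then $\tr\Sigma\le d$, $\Sigma\preceq I$, and $I-\Sigma=\mu A^{-1}\succeq I/r$. Applying Cauchy--Schwarz and (B1) to each coordinate of $z_1$ shows that $\E[\|z_1\|^2X^2]\le\sqrt\kappa\,d\,(\E X^4)^{1/2}$ for every random variable $X$. In particular,
\begin{equation}\label{eq:mom}
\E\big[\|z_1\|^2(y^\top z_1)^2\big]\le\kappa d\|y\|^2,\qquad \E\|z_1u_1\|^2\le Mv .
\end{equation}
We begin with two lemmas.

\begin{lemma}\label{lem:tail}
Let $\widehat\Sigma$ be the mean of $m\ge2048\kappa d$ independent copies of $z_1z_1^\top$. Then $\Sigma-\widehat\Sigma\preceq I/2$ with probability at least $1-e^{-m/(43\kappa)}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $\phi(t)=\min(t^2,2\kappa)$ and
\[
Z=\sup_{\|y\|\le1}\frac1m\sum_{j=1}^m\big(\E\phi(y^\top z_j)-\phi(y^\top z_j)\big).
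\]
Since $0\le t^2-\phi(t)\le t^4/(8\kappa)$, every unit vector satisfies $y^\top(\Sigma-\widehat\Sigma)y\le1/8+Z$. The function $\phi$ is $2\sqrt{2\kappa}$-Lipschitz and vanishes at zero. With independent random signs $\varepsilon_j$, symmetrization and contraction \cite[Ch.~11]{blm} give
\[
\E Z\le4\sqrt{2\kappa}\;\E\Big\|\frac1m\sum_j\varepsilon_jz_j\Big\|\le\sqrt{32\kappa d/m}\le\frac18 .
\]
The summands in $Z$ are centered, are at most $1$, and have variance at most $\kappa$. For such summands, Bousquet's inequality \cite[Thm.~12.5]{blm} states that
\[
\Prob(Z\ge\E Z+t)\le\exp\Big(-\frac{mt^2}{2(\kappa+2\E Z+t/3)}\Big).
\]
At $t=1/4$ the right side is at most $e^{-3m/(128\kappa)}\le e^{-m/(43\kappa)}$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\xi_i=\psi(\theta_i)$ be centered vectors, and let $C_i=\Psi((\theta_j)_{j\ne i})$ be matrices, with $\Psi$ invariant under permutations. Let $C_{12}$ be a matrix depending only on $\theta_3,\dots,\theta_M$. If all are square integrable, then
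\[
\E\Big\|\frac1M\sum_iC_i\xi_i\Big\|^2\le\frac1M\E\|C_1\xi_1\|^2+\E\|(C_1-C_{12})\xi_1\|^2 .
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:two}]
The left side equals $\frac1M\E\|C_1\xi_1\|^2+\frac{M-1}M\E\langle C_1\xi_1,C_2\xi_2\rangle$. Integrating over $\theta_2$ gives $\E\langle C_{12}\xi_1,C_2\xi_2\rangle=0$. Integrating over $\theta_1$ gives $\E\langle(C_1-C_{12})\xi_1,C_{12}\xi_2\rangle=0$. Thus
\[
\E\langle C_1\xi_1,C_2\xi_2\rangle=\E\langle(C_1-C_{12})\xi_1,(C_2-C_{12})\xi_2\rangle .
\]
Cauchy--Schwarz and exchangeability finish the proof.
\end{proof}

We return to the proposition. Define
\[
B_i=A^{1/2}R_iA^{1/2}=\Big(I-\Sigma+\frac1M\sum_{j\ne i}z_jz_j^\top\Big)^{-1}.
\]
Define $B_{12}$ in the same way with the sum over $j\ge3$, and put $\Lambda=\|B_{12}\|$. We always have $\|B_1\|\le\Lambda\le r$. Operator convexity of the inverse gives $\E B_1\succeq(I-\Sigma/M)^{-1}\succeq I$. Hence, for every $M\ge2$,
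\begin{equation}\label{eq:crudeW}
A^{-1}\preceq W\preceq rA^{-1}.
\end{equation}

\emph{Step 1: bounds on the inverses.} Let $\mathcal G$ be the event of Lemma~\ref{lem:tail} for the $m=M-2$ draws $3,\dots,M$. On $\mathcal G$,
\[
B_{12}^{-1}\succeq\frac mM(I-\Sigma+\widehat\Sigma)\succeq\frac m{2M}I,
\]
so $\Lambda\le2.001$. By \eqref{eq:M}, we have $r^8\le e^{8M/(10^4\kappa)}$ and $M/\kappa\ge10^4$. Consequently
\[
r^8\,\Prob(\mathcal G^c)\le e^{-M/(50\kappa)}\le\kappa/M\le\delta .
\]
It follows that $\E\Lambda^8\le2.01^8$, and so
\begin{equation}\label{eq:Lam}
\E\Lambda^2\le(\E\Lambda^4)^{1/2}\le4.1,\qquad \E\Lambda^4\le(\E\Lambda^8)^{1/2}\le17 .
\end{equation}

Write $B_1-I=B_1E$, where $E=\Sigma-\frac1M\sum_{j\ge2}z_jz_j^\top$ has mean $\Sigma/M$. By \eqref{eq:mom},
\[
\E\|Ey\|^2\le(M^{-2}+\kappa d/M)\|y\|^2\le\delta\|y\|^2 .
\]
Using $\|B_1\|\le2.001$ on $\mathcal G$ and $\|B_1-I\|\le r$ on its complement, we obtain
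\begin{equation}\label{eq:B1}
\E\|(B_1-I)y\|^2\le6\delta\|y\|^2 .
\end{equation}
Thus $\|\E B_1-I\|\le\sqrt{6\delta}$, which with \eqref{eq:crudeW} proves \eqref{eq:W}.

The Sherman--Morrison formula gives $B_{12}-B_1=B_{12}z_2z_2^\top B_{12}/(M+z_2^\top B_{12}z_2)$. By \eqref{eq:mom},
\begin{equation}\label{eq:B12}
\E\big[\|(B_1-B_{12})y\|^2\mid\theta_3,\dots,\theta_M\big]\le\frac{\kappa d}{M^2}\Lambda^4\|y\|^2\le\frac\delta M\Lambda^4\|y\|^2 .
\end{equation}

\emph{Step 2: decomposition of the error.} Put $b=A^{-1/2}\nabla\LB$ and $\xi_i=z_iu_i-b$. Then $\|b\|^2=\Gamma$, $\E\xi_i=0$, and $\E\|\xi_i\|^2\le Mv$. Since $A^{1/2}\gex=b+\frac1M\sum_i\xi_i$, the first bound in \eqref{eq:second} follows. Let $\bar u_{-i}=\bar h_{-i}-\LB$. By \eqref{eq:loo}, $A^{1/2}(g-\gex)=D_1+D_2-D_3$, where
\[
D_1=\frac1M\sum_i(B_i-I)b,\qquad D_2=\frac1M\sum_i(B_i-I)\xi_i,\qquad D_3=\frac1M\sum_i\bar u_{-i}B_iz_i .
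\]
Convexity and \eqref{eq:B1} give $\E\|D_1\|^2\le6\delta\Gamma$. For $D_2$, apply Lemma~\ref{lem:two} with $C_i=B_i-I$ and $C_{12}=B_{12}-I$. As $\xi_1$ is independent of $(B_1,B_{12})$, the bounds \eqref{eq:Lam}--\eqref{eq:B12} give
\[
\E\|D_2\|^2\le6\delta v+17\delta v=23\delta v .
\]

For $D_3$, let $u_{12}=\frac1{M-1}\sum_{j\ge3}u_j$. A sum of $k$ of the $u_j$ has fourth moment at most $3k^2s^4$. Hence $(\E\bar u_{-1}^4)^{1/2}$ and $(\E u_{12}^4)^{1/2}$ are both at most $2s^2/M$. Apply Lemma~\ref{lem:two} to the vectors $z_i$, with $C_i=\bar u_{-i}B_i$ and $C_{12}=u_{12}B_{12}$. Here
\[
C_1-C_{12}=u_{12}(B_1-B_{12})+\frac{u_2}{M-1}B_1 .
\]
Independence, \eqref{eq:Lam}, \eqref{eq:B12}, and Cauchy--Schwarz yield
\begin{align*}
\E\|D_3\|^2&\le\frac dM\E[\Lambda^2\bar u_{-1}^2]+\frac{2\delta d}M\E[\Lambda^4u_{12}^2]+\frac{2ds^2\,\E\Lambda^2}{(M-1)^2}\\
&\le(8.2+68\delta+8.3)\frac{ds^2}{M^2}\le17\delta v .
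\end{align*}
By Minkowski's inequality and Cauchy--Schwarz,
\[
\E\|g-\gex\|_A^2\le\big(6+(\sqrt{23}+\sqrt{17})^2\big)\delta(\Gamma+v)\le100\delta(\Gamma+v).
\]
This is \eqref{eq:couple}. One more use of Minkowski's inequality completes \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\E_t$ denote expectation given the history before the draws of iteration $t$. Write $\nabla_t,A_t,\Gamma_t$ for the values of $\nabla\LB,A,\Gamma$ at $\lambda_t$. The proof uses only the following property of the directions, for some constant $K$ and symmetric matrices $W_t$:
\begin{equation}\label{eq:adm}
\E_tg_t=W_t\nabla_t,\qquad A_t^{-1}\preceq W_t\preceq KA_t^{-1},\qquad
\E_t\|g_t\|_{A_t}^2\le K^2(\Gamma_t+v(\lambda_t)).
\end{equation}
Under \eqref{eq:M}, Proposition~\ref{prop:step} gives \eqref{eq:adm} with $K=1.1$. For arbitrary $M\ge2$, it holds with $K=2r\sqrt M$, by \eqref{eq:crudeW} and
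\[
\E\|g\|_A^2\le r^2\,\E\big[\|A^{-1/2}x_1\|^2(h_1-\bar h_{-1})^2\big]\le4r^2Mv .
\]
Under (A2), the exact natural gradient satisfies it with $K=1+\mu/\inf\sigma_N$ and with $v$ replaced by zero.

By (B2), $0\le f(\lambda+y)\le f(\lambda)-y^\top\nabla\LB(\lambda)+\frac12\|y\|_H^2$. Applying this to all multiples of $y$, and then adding the inequalities for $y$ and $-y$, gives
\begin{equation}\label{eq:smooth}
|y^\top\nabla\LB(\lambda)|\le\sqrt{2f(\lambda)}\,\|y\|_H,\qquad f(\lambda+y)\le2f(\lambda)+\|y\|_H^2 .
\end{equation}
Define
\[
a_t=(1-\omega)\sum_{k\ge0}\omega^k\alpha_{t+k},\qquad
\bar\lambda_t=\lambda_t+\frac{\omega a_t}{1-\omega}Y_t,
\]
\[
p_t=\|\bar\lambda_t-\lambda_t\|_H^2,\qquad
U_t=f(\bar\lambda_t)+\frac{1-\omega}2p_t .
\]
The sequence $a_t$ is nonincreasing, and $(1-\omega)\alpha_t\le a_t\le\alpha_t$. From $a_t=(1-\omega)\alpha_t+\omega a_{t+1}$ and \eqref{eq:alg},
\begin{equation}\label{eq:aux}
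\bar\lambda_{t+1}=\lambda_t+\frac{a_t}{1-\omega}Y_{t+1}=\bar\lambda_t+a_tG_t .
\end{equation}
By \eqref{eq:smooth}, $f(\lambda_t)\le2U_t/(1-\omega)$. Thus (B3) gives $v(\lambda_t)\le v_0+v_1U_t$.

\begin{lemma}\label{lem:descent}
Assume \eqref{eq:adm} and $G_t=g_t$. If $L'\ge K^2L$ and $a_t\le(1-\omega)^2/(4L')$, then
\begin{equation}\label{eq:master}
\E_tU_{t+1}\le U_t-\frac{a_t}2\Gamma_t-\frac{(1-\omega)^2}4p_t+L'a_t^2(v_0+v_1U_t).
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Convexity and $a_{t+1}\le a_t$ give $p_{t+1}\le\omega p_t+a_t^2\|G_t\|_H^2/(1-\omega)$. With (B2) and \eqref{eq:aux}, this shows that, for any $G_t$,
\begin{equation}\label{eq:path}
U_{t+1}\le U_t-a_tG_t^\top\nabla\LB(\bar\lambda_t)-\frac{(1-\omega)^2}2p_t+a_t^2\|G_t\|_H^2 .
\end{equation}
Since $\|W_t\nabla_t\|_H^2\le L'\Gamma_t$, condition (B2) implies
\[
(W_t\nabla_t)^\top\nabla\LB(\bar\lambda_t)\ge\Gamma_t-\sqrt{L'\Gamma_tp_t}\ge\tfrac34\Gamma_t-L'p_t .
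\]
Also $\E_t\|g_t\|_H^2\le L'(\Gamma_t+v_0+v_1U_t)$. Take $\E_t$ in \eqref{eq:path} and use $a_tL'\le(1-\omega)^2/4\le1/4$.
\end{proof}

\emph{Part (b).} Use Lemma~\ref{lem:descent} with $L'=2L$ and $a_t=\alpha$. We have $U_0=\Delta$. While $\E U_t\le2\Delta$, the last term of \eqref{eq:master} has mean at most $4L\alpha^2\bar v\le\Delta/n$. Induction gives $\E U_t\le2\Delta$ for all $t\le n$. Summing \eqref{eq:master} then gives $\frac\alpha2\sum_{t<n}\E\Gamma_t\le2\Delta$. Substituting $\alpha$ proves \eqref{eq:rate1}.

\emph{Part (c).} The choice of $t_0$ ensures that $a_t\le(1-\omega)^2/(8L)$ and $2Lv_1a_t\le\nu/4$. By \eqref{eq:smooth}, $2f(\lambda_t)\ge f(\bar\lambda_t)-p_t$. Using $\nu\le L$, we get
\[
\frac{a_t}2\Gamma_t+\frac{(1-\omega)^2}4p_t\ge a_t\nu f(\lambda_t)+2a_t\nu p_t\ge\frac{a_t\nu}2U_t .
\]
Lemma~\ref{lem:descent} with $L'=2L$ now gives $\E U_{t+1}\le(1-a_t\nu/4)\E U_t+2Lv_0a_t^2$.

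The geometric weights defining $a_t$ have mean $\omega/(1-\omega)\le t_0$, so Jensen's inequality gives $a_t\ge\alpha_t/2$. With $k=t+t_0$, it follows that
\[
k(k-1)\,\E U_{t+1}\le(k-1)(k-2)\,\E U_t+512Lv_0/\nu^2 .
\]
Sum over $t<n$. Since $(k-1)(k-2)\ge k^2/2$ for $k\ge128$, and $f(\lambda_n)\le2U_n/(1-\omega)$, we obtain \eqref{eq:rate2}.

\emph{Part (a).} Put $\rho_t=a_t\|\epsilon_t\|_H$, so that $\sum\E_t\rho_t<\infty$ almost surely. Suppose first that $\rho_t\le R$ for a constant $R$. In \eqref{eq:path}, use
\[
a_t|\epsilon_t^\top\nabla\LB(\bar\lambda_t)|\le(1+U_t)\rho_t,\qquad
a_t^2\|G_t\|_H^2\le2a_t^2\|g_t\|_H^2+2R\rho_t .
\]
Since $a_t\to0$, inequality \eqref{eq:master} holds for all large $t$, with $L'=2K^2L$ and the extra term $(1+2R+U_t)\E_t\rho_t$.

The Robbins--Siegmund theorem \cite{rs} concerns nonnegative adapted sequences with $\E_tU_{t+1}\le(1+\beta_t)U_t+\beta_t'-\zeta_t$. It states that if $\sum(\beta_t+\beta'_t)<\infty$ almost surely, then $U_t$ converges and $\sum\zeta_t<\infty$ almost surely. As $\Gamma_t\ge\|\nabla_t\|^2/(r\mu)$, we conclude that, almost surely,
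\[
U_t\text{ converges},\qquad p_t\to0,\qquad \sum_ta_t\|\nabla_t\|^2<\infty .
\]
Moreover $|f(\lambda_t)-f(\bar\lambda_t)|\le\sqrt{2U_tp_t}+p_t/2$, so $f(\lambda_t)$ converges.

Now $f(\lambda_t)$ is bounded along almost every path, and so is $\Gamma_t\le2Lf(\lambda_t)$. By \eqref{eq:adm}, the martingale $\sum a_t(g_t-\E_tg_t)$ has summable conditional variances, so it converges. The series $\sum a_t\epsilon_t$ converges too. From (B2), \eqref{eq:aux}, and $p_t\to0$, there is a constant $C$ such that
\[
\|\nabla_n-\nabla_m\|\le C\sum_{t=m}^{n-1}a_t\|\nabla_t\|+o(1)
\]
as $m\to\infty$, uniformly in $n\ge m$. Since $\sum a_t=\infty$, we have $\liminf\|\nabla_t\|=0$. Suppose that $\|\nabla_m\|\ge2\eta>0$ for infinitely many $m$, and let $n>m$ be the first index with $\|\nabla_n\|<\eta$. Then
\[
\eta\le\frac C\eta\sum_{t\ge m}a_t\|\nabla_t\|^2+o(1)\longrightarrow0,
\]
a contradiction. Hence $\nabla_t\to0$.

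To remove the bound $R$, discard the first error with $\rho_t>R$, and use $G_t=A_t^{-1}\nabla_t$ at all later iterations. The argument above applies to this modified process. It equals the original process on $\{\sup\rho_t\le R\}$, and these events increase to an event of probability one.

The local version stated after the theorem follows in the same way. Fix a compact subset, and multiply $\LB$ by a smooth cutoff that equals one near it and has compact support in the open set. After the first exit, use $A_t=\mu I$ and the exact gradient of the modified function divided by $\mu$. Then exhaust the open set by countably many compact sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $F,A_*,W_*$ be the values of $I_F,A,W$ at $\lambda^*$. Put $e=\lambda-\lambda^*$ and $D(e)=e^\top W_*^{-1}e$. By \eqref{eq:W},
\[
\|e\|_{A_*}^2/1.1\le D(e)\le\|e\|_{A_*}^2 .
\]
The matrix $R_1$ is a bounded continuous function of the scores, so $W(\lambda)\to W_*$ as $e\to0$. Conditions \eqref{eq:taylor} and (B1) give
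\[
\nabla\LB=-Fe+o(\|e\|),\qquad \Gamma\le\|e\|_F^2+o(\|e\|^2),\qquad v\le\frac{\kappa d}M\|e\|_F^2+o(\|e\|^2),
\]
where $\|e\|_F^2=e^\top Fe$. By \eqref{eq:mean} and \eqref{eq:second},
\[
\E D(e+g)\le D(e)-2\|e\|_F^2+1.21(1+10^{-4})\|e\|_F^2+o(\|e\|^2).
\]
Put $\gamma=1-\frac34\sigma_N/(\sigma_N+\mu)$. For some $R>0$ and all $e$ with $D(e)\le R$, it follows that
\[
\E D(e+g)\le D(e)-\tfrac34\|e\|_F^2\le\gamma D(e).
\]
Let $D_t=D(\lambda_t-\lambda^*)$, and let $\tau$ be the first $t$ with $D_t>R$. Then $\gamma^{-(t\wedge\tau)}D_{t\wedge\tau}$ is a nonnegative supermartingale. By the maximal inequality, it never exceeds $D_0/\eta$, with probability at least $1-\eta$. If $D_0\le\eta R$, this event forces $\tau=\infty$, and the stated bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part (a).} Let $\theta=(\theta',\xi)\in\R^N\times\R$, and let $q_\lambda$ be the product of the normal laws $\mathcal N(\lambda,F^{-1})$ and $\mathcal N(0,1)$. For $\beta\in\R^N$, take $\pi=q_0\exp(\beta^\top F\theta'+\xi)$. At $\lambda=0$,
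\[
x=F\theta'\sim\mathcal N(0,F),\qquad h=\beta^\top x+\xi,\qquad \nabla\LB=F\beta .
\]
For $\beta=0$ we have $\E_0\|\gex\|_A^2=d/M$, $\Gamma=0$, and, with $\kappa=3$, $v=3d/M$. The upper bound for $g$ follows from \eqref{eq:couple}.

Let $G$ be an ascent rule. We may assume that $\E_0\|G\|^2<\infty$. Put $S=\sum_ix_ih_i$, so that $\E_0SS^\top=MF$. The likelihood ratio of the data under $\beta$ to the data under $0$ is $Z_\beta=\exp(\beta^\top S-\frac12\sum_i(\beta^\top x_i)^2)$. For $\tau=\beta^\top F\beta<1/2$, Gaussian integration gives
\[
\E_0(Z_\beta-1-\beta^\top S)^2=(1-2\tau)^{-M/2}-1-M\tau=O(\|\beta\|^4).
\]
Hence $\E_\beta G=\E_0G+J\beta+O(\|\beta\|^2)$, with $J=\E_0[GS^\top]$.

Let $w$ be a unit eigenvector of $F$ with eigenvalue $\sigma$. Add the ascent inequalities at $\beta=\pm tw$, divide by $2\sigma t^2$, and let $t\to0$. This gives
\begin{equation}\label{eq:CR}
\E_0[(w^\top G)(w^\top S)]\ge\frac\sigma{\sigma+\mu}.
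\end{equation}
Summing over an eigenbasis gives $\E_0[G^\top S]\ge d$. As in the Cram\'er--Rao bound, Cauchy--Schwarz yields
\[
d^2\le\E_0\|G\|_A^2\;\E_0\|S\|_{A^{-1}}^2=Md\,\E_0\|G\|_A^2 .
\]

\emph{Part (b).} For a unit vector $w$, let $F_w=\mu ww^\top+(r-1)\mu(I-ww^\top)$. Take the union over $w$ of the families in (a). Each has $d=\frac12+(N-1)(1-1/r)\in[N/2,N]$. Consider the members with $\beta=0$. We may assume that $G$ has finite second moment on each of them. By \eqref{eq:CR} and $\E_0(w^\top S)^2=M\mu$,
\begin{equation}\label{eq:soft}
\E_0(w^\top G)^2\ge\frac1{4M\mu}\qquad\text{for every }w .
\end{equation}

Draw $w$ uniformly from the sphere. Given the data, its density is proportional to $\exp(-c\|Tw\|^2)$ for some $c\ge0$. Work in an eigenbasis of $T^\top T$. Symmetry under sign changes makes $\E[ww^\top\mid\text{data}]$ diagonal. If coordinate $k$ lies in $\ker T$, then exchanging $w_j$ and $w_k$ shows that $\E[w_j^2\mid\text{data}]\le\E[w_k^2\mid\text{data}]$ for every $j$. The kernel has dimension at least $N-M$, and the diagonal entries sum to one. Therefore $\E[ww^\top\mid\text{data}]\preceq I/(N-M)$, and
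\[
\E\big[\|G\|^2-(w^\top G)^2\mid\text{data}\big]\ge(N-M-1)\,\E\big[(w^\top G)^2\mid\text{data}\big].
\]
Now $\|G\|_A^2\ge r\mu(\|G\|^2-(w^\top G)^2)$. By \eqref{eq:soft}, the average of $\E_0\|G\|_A^2$ over $w$ is at least
\[
\frac{r(N-M-1)}{4M}\ge\frac r8\cdot\frac dM .
\]
Some $w$ attains at least this value.

\emph{Part (c).} Any finitely supported law $q_0$ of a pair $(x,h)$ with $\E x=0$ arises at $\lambda=0$ from $q_\lambda\propto q_0e^{\lambda x}$ and $\pi=q_0e^h$. Let $h$ be a uniform random sign. In the first problem, take $x=\sqrt\mu\,h$. Then $\nabla\LB=\sqrt\mu$ and $\Gamma=1/2$, so an ascent rule has $\E G^2\ge1/(4\mu)$.

In the second problem, take $x=\sqrt\mu\,Zh$, where $Z$ is independent of $h$ and equals $1$ or $\sqrt{2r-3}$ with equal probabilities. Then $A=r\mu$, the kurtosis is at most $2$, and $\E\|\gex\|_A^2\le1$. With probability $2^{-M}$, all $M$ copies of $Z$ take the first value. The data then have the law of the first problem. Hence $\E\|G\|_A^2\ge2^{-M}r/4$.
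\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
The matrix
\[
Q=\begin{pmatrix}-1&108\\-1/18&4\end{pmatrix}
\]
has trace $3$ and determinant $2$, so $Q=P\operatorname{diag}(1,2)P^{-1}$ for a real matrix $P$. Put $F=(PP^\top)^{-1}$ and $\Omega=FQ$. Then $\Omega$ is symmetric and $F\preceq\Omega\preceq2F$. Take $q_\lambda=\mathcal N(\lambda,F^{-1})$ and the posterior $\mathcal N(0,\Omega^{-1})$. We have $I_F=F$, $\nabla^2\LB=-\Omega$, and $\lambda^*=0$. The natural gradient is $-Q\lambda$.

The readout of $y\ne0$ has mean $m(y)=(y_1^3,y_2^3)^\top/\|y\|^3$. Set $m(0)=0$. Consider the linear forms $\varphi_1(y)=y_1$ and $\varphi_2(y)=9y_2-y_1/2$, and the norm $V=\max(|\varphi_1|,|\varphi_2|)$. Direct calculation gives
\[
\varphi_1(-Qm(y))=\frac{y_1^3-108y_2^3}{\|y\|^3},\qquad
\varphi_2(-Qm(y))=\frac{18y_2^3}{\|y\|^3}.
\]
If $V(y)=|\varphi_1(y)|>0$, then $|y_2|\le|y_1|/6$, and the first expression has the sign of $y_1$. If $V(y)=|\varphi_2(y)|>0$, then $18y_2=2\varphi_2(y)+y_1$ has the sign of $\varphi_2(y)$, and so does the second expression.

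Call $\varphi\in\{\pm\varphi_1,\pm\varphi_2\}$ \emph{active} at $y$ if $\varphi(y)=V(y)$. We have shown that $\varphi(-Qm(y))>0$ whenever $\varphi$ is active at $y\ne0$. By compactness of $\{V=1\}$, continuity, and homogeneity, there are $c,\rho>0$ such that
\begin{equation}\label{eq:drift}
\varphi(-Qm(y'))\ge c\qquad\text{if $\varphi$ is active at $y\ne0$ and }\|y'-y\|\le\rho V(y).
\end{equation}

Define $a_t$ and $\bar\lambda_t$ as in the proof of Theorem~\ref{thm:main}. Put $y^{(t)}=-Q\bar\lambda_t$ and $V_t=V(y^{(t)})$, and let $\varphi^{(t)}$ be the first form active at $y^{(t)}$ in a fixed ordering. Since $\|G_t\|\le1$, we have $\|Y_t\|\le1$. Thus $y^{(t)}$ lies within $\|Q\|\alpha_0/(1-\omega)$ of the natural gradient $-Q\lambda_t$. Put $C'=\|Q\|/(\rho(1-\omega))$. Whenever $V_t\ge C'\alpha_0$, equations \eqref{eq:aux} and \eqref{eq:drift} give
\[
V_{t+1}\ge\varphi^{(t)}(y^{(t+1)})\ge V_t+ca_t+a_t\zeta_t,\qquad
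\zeta_t=\varphi^{(t)}\big(-Q(G_t-\E_tG_t)\big).
\]
The $\zeta_t$ are uniformly bounded martingale differences. By Doob's inequality, the event $\sup_n|\sum_{t<n}a_t\zeta_t|\le V_0/2$ has probability at least $1-C\sum\alpha_t^2/V_0^2$, for an absolute constant $C$. If $V_0\ge2C'\alpha_0$, induction on this event gives
\[
V_n\ge V_0/2+c\sum_{t<n}a_t\longrightarrow\infty .
\]
Since $\bar\lambda_t-\lambda_t$ is bounded, $\|\lambda_t\|\to\infty$. As $V_0$ is comparable to $\|\lambda_0\|$, this proves the claim when $V_0\ge2C'\alpha_0$. In the remaining case, the claimed lower bound is nonpositive once $C_\omega$ is large enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:readout}]
The readout preserves the conditional mean. Since $\mu I\preceq A_t\preceq r\mu I$, it satisfies $\E_t\|\widehat g_t\|_{A_t}^2\le rN\,\E_t\|g_t\|_{A_t}^2$. Hence \eqref{eq:adm} holds for $\widehat g_t$ with $K\sqrt{rN}$ in place of $K$, and the proof of Theorem~\ref{thm:main}(a) applies.
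\end{proof}

\end{document}
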